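# Keep the Last Few: A Short Proof for $L_2$ Heavy Hitters over Interval Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval query asks which items were frequent in some part of the last $n$ updates of a stream. Ivkin et al. showed that such queries can be answered in $O(\varepsilon^{-3}\log^2 n\log\delta^{-1})$ bits, up to factors of $\log\varepsilon^{-1}$ and $\log\log n$. The error is $\varepsilon$ times the $L_2$ norm of the suffix that begins with the interval. We give a short, self-contained proof of this result using a different algorithm, which needs neither a histogram framework nor a heavy hitter subroutine. For unit insertions from a universe of size $\mathrm{poly}(n)$, it uses $O\big((\varepsilon^{-2}\log\frac{1}{\varepsilon\delta}+\log\log n)\log^2 n\big)$ bits. On any fixed stream, it answers any fixed query correctly with probability at least $1-\delta$.

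**Keywords:** interval queries; sliding window; $L_2$ heavy hitters; sampling

## 1 INTRODUCTION

A network operator often learns which period matters only after it has passed. The *Interval Query* (IQ) model captures this situation: an algorithm summarizes the last $n$ packets, and the interval of interest is named at query time. Heavy hitters in this model were first studied with $L_1$ guarantees (see [4]). Ivkin, Ben Basat, Liu, Einziger, Friedman and Braverman [16] obtained the stronger $L_2$ guarantee. Their main result is a bound of $O(\varepsilon^{-3}\log^3 n\log\delta^{-1})$ bits [16, Theorem 3.7], which they sharpen to $O(\varepsilon^{-3}\log^2 n\log\delta^{-1})$ [16, Corollary 3.8]. Both bounds suppress factors of $\log\varepsilon^{-1}$ and $\log\log n$, and count an identifier as $O(\log n)$ bits.

That proof has several layers. A Smooth Histogram [9] tracks the norm, each of its buckets runs a heavy hitter algorithm, and each candidate item receives a further histogram, following [8]. The $\log^2 n$ bound also needs BPTree [6]. Later work on sliding windows [14] keeps these layers and strengthens the norm estimator.

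We replace them with two data structures. Each has $O(\log n)$ levels, and each level keeps only its most recent entries. The only property of the second frequency moment that connects their analyses is its superadditivity over disjoint intervals.

Our contributions are as follows.

- We estimate all frequencies in a suffix of the window with a table of counters that uses no hash functions and no estimate of the norm (Lemma 3.2).
- We estimate the norm of a suffix from snapshots of a constant-dimensional AMS sketch (Lemma 3.4).
- We combine the two to solve the problem in $O\big((\varepsilon^{-2}\log\frac1{\varepsilon\delta}+\log\log n)\log n\log(nN)\big)$ bits, for unit insertions from a universe of size $N$ (Theorem 3.5). As in [16], the failure probability $\delta$ is per query. For $N=\mathrm{poly}(n)$ this implies both of the bounds above (Corollary 3.6).

**Paper Roadmap:** Section 2 defines the problem and reviews earlier work. Section 3 contains the algorithms and all proofs. Section 4 discusses the scope of the result.

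## 2 BACKGROUND

### 2.1 The Interval Query Model

The input is a stream $s_1,s_2,\ldots$ of items from $[N]$. Throughout, $t$ is the current time, $n\ge2$ is the window size, and logarithms are binary. The stream and the queries do not depend on the algorithm's random choices.

For an interval $I$ of positions, let $f_i(I)$ be the number of occurrences of item $i$ in $I$. Put $F(I)=\sum_i f_i(I)^2$ and $L_2(I)=\sqrt{F(I)}$. We write $f_i(a,b)$ and $L_2(a,b)$ when $I=(a,b]=\{a+1,\ldots,b\}$. Frequencies are nonnegative, so

$$F(I_1)+\cdots+F(I_r)\le F(I)\qquad\text{for disjoint intervals } I_1,\ldots,I_r\subseteq I. \tag{1}$$

We may assume that $t\le 2n$. To arrange this, start a fresh copy of the algorithm every $n$ updates, and discard each copy after it has served for $2n$ updates. At most two copies are alive at once, and the older one has seen the whole window. We set $h=\lceil\log(2n)\rceil$.

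### 2.2 $L_2$ Heavy Hitters

**Definition 2.1** ($(\varepsilon,L_2)$-heavy hitters in IQ [16]). Let $0<\varepsilon<1$. A query at time $t$ is a pair $(t_1,t_2)$ with $\max(0,t-n)\le t_1\le t_2\le t$ and $t_1<t$. A correct answer is a set that includes every item with $f_i(t_1,t_2)\ge\varepsilon L_2(t_1,t)$ and excludes every item with $f_i(t_1,t_2)\le\frac\varepsilon2L_2(t_1,t)$.

We use the sketch of Alon, Matias and Szegedy [1]. Let $\sigma_1,\ldots,\sigma_d:[N]\to\{\pm1\}$ be independent hash functions, each giving 4-wise independent uniform signs and each stored in $O(\log N)$ bits. Put

$$v(i)=d^{-1/2}\big(\sigma_1(i),\ldots,\sigma_d(i)\big),\qquad Z(I)=\sum_{j\in I}v(s_j).$$

Expanding the powers of $X=\sum_i\sigma_1(i)f_i(I)$ gives $\mathbb E X^2=F(I)$ and $\mathbb E X^4\le3F(I)^2$. Hence, for a fixed interval $I$ and $d\ge 2$,

$$\mathbb E\|Z(I)\|^2=F(I),\qquad \operatorname{Var}\|Z(I)\|^2\le\frac{2F(I)^2}{d},\qquad \mathbb E\|Z(I)\|^4\le2F(I)^2. \tag{2}$$

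### 2.3 Earlier Techniques

**Histograms and sketches.** Braverman et al. [8] combine a histogram for the norm with BPTree [6], which saves a logarithmic factor over Count Sketch [11]. Feng, Swartworth and Woodruff [14] point out that the $\log^2 n$ bound claimed in an early version of [8] was incorrect. They obtain such a bound with a new norm estimator, built on a chaining theorem from [5], together with the heavy hitter routine of [8]. Their algorithm uses $O(\varepsilon^{-2}\log^2n\,(\log\varepsilon^{-1}+\log\log n))$ bits, answers suffix queries with probability $2/3$, and has thresholds $\varepsilon$ and $\varepsilon/12$. Space of roughly $\varepsilon^{-2}\log^2n$ was thus already known for suffixes, and our main contribution is the proof. We use none of these results.

**Sampling with counters.** Counting the later occurrences of a sampled position, and relating these counts to $F$, goes back to [1]. The idea underlies sample-and-hold [13] and pick-and-drop sampling [10]. The work closest to Section 3.1 is by Jayaram, Woodruff and Zhou [17]. They find $L_2$ heavy hitters of an insertion-only stream in $\mathrm{poly}(\varepsilon^{-1},\log n)$ space, by comparing counters of similar age and running separate copies for different sampling rates. Velusamy and Yu [20] charge the cost of samples to $F$ when the heavy hitters are spread uniformly over the stream.

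Keeping recent samples at geometrically distributed levels comes from Gibbons and Tirthapura [15]; see also [3]. Scaling a weight by a random factor is the idea behind priority and precision sampling [12, 2]. We have not seen our level rule, rank plus the logarithm of the counter, in earlier work. The covering argument in Lemma 3.1 is the classical one behind the one-sided Hardy–Littlewood maximal inequality [19].

**Snapshots.** Recording a sketch whenever it has drifted by a given amount is an idea from persistent sketching [21]. We count snapshots by the standard bisection argument for maximal inequalities (see Móricz [18]). Chaining arguments of this kind were applied to insertion-only sketches in [7, 6], and to all subintervals of a window in [14].

## 3 INTERVAL ALGORITHMS

An interval is the difference of two suffixes. We therefore first estimate the frequencies in a suffix, then the norm of a suffix, and finally combine the two.

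### 3.1 Frequencies in a suffix

For positions $j\le\tau$, let $c_j(\tau)$ be the number of occurrences of $s_j$ in $[j,\tau]$. Every position $j$ draws an independent *rank* $r_j\in\{0,\ldots,h\}$, with $\Pr[r_j\ge r]=2^{-r}$ for $r=0,\ldots,h$. Its *level* at time $\tau$ is

$$r_j+\lfloor\log c_j(\tau)\rfloor\in\{0,\ldots,2h\}.$$

Each level keeps only its $B$ most recent positions. Given $0<\gamma,\eta\le\frac12$, we set

$$K=\ln\frac{2}{\gamma^2\eta}>1,\qquad B=\left\lceil\frac{100K}{\gamma^2}+\log(2h+1)\right\rceil .$$

The intuition is as follows. In expectation, an interval $I$ sends at most $F(I)/2^\ell$ positions to level $\ell$ or above. Each time the counter of a heavy item doubles, it must wait twice as long for its next promotion. But it has also moved up one level, where competitors arrive half as often. So it faces about the same competition on every level.

**Algorithm 1** Suffix frequencies

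```
function Update(s_t)
    increment the counter of every stored record whose item is s_t
    draw r_t and store the record (position t, item s_t, rank r_t, counter 1)
    on each level, keep only the B records with the largest positions
function Count(i, x)
    return the largest counter of a stored record with item i
        and position > x, or 0 if there is none
```

The intuition assumes that $F$ accumulates evenly between the occurrences of the item. The first lemma shows that this holds, in the sense we need, from most starting points.

**Lemma 3.1.** *Fix $x<t$, an item $i$, and $\lambda>0$. Call an occurrence $j\in(x,t]$ of $i$ **quiet** if $F([j,\tau])\le\lambda c_j(\tau)$ for all $\tau\in[j,t]$. At most $F((x,t])/\lambda$ occurrences of $i$ in $(x,t]$ are not quiet.*

*Proof.* Take the first occurrence $j$ that is not quiet, and a time $\tau$ that witnesses this. The interval $[j,\tau]$ contains $c_j(\tau)<F([j,\tau])/\lambda$ occurrences of $i$. Repeat from the first non-quiet occurrence after $\tau$. The resulting intervals are disjoint and cover all non-quiet occurrences, so (1) gives the claim. □

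**Lemma 3.2.** *Fix $x\le t$. With probability at least $1-\eta$, every item $i$ satisfies*

$$f_i(x,t)-\gamma L_2(x,t)\le \mathrm{Count}(i,x)\le f_i(x,t).$$

*Algorithm 1 uses $O(B\log n\log(nN))$ bits.*

*Proof.* There are $2h+1$ levels, each with at most $B$ records of $O(\log(nN))$ bits. A stored record with position $j$ has counter $c_j(t)$, which gives the upper bound on Count.

Write $L=L_2(x,t)$. The lower bound is trivial unless $f_i(x,t)>\gamma L$, and there are at most $\gamma^{-2}$ such items. Fix one of them and let $w=\lceil\gamma L\rceil$, so that $1\le w\le f_i(x,t)$. Consider the first $w$ occurrences of $i$ in $(x,t]$. If one of them is still stored at time $t$, its counter misses at most $w-1<\gamma L$ occurrences. It therefore suffices to show that one of them survives, except with probability $2e^{-K}=\gamma^2\eta$.

*Some quiet occurrence has a large rank.* Apply Lemma 3.1 with $\lambda=2L^2/w$. At least $w/2$ of our $w$ occurrences are quiet. Let $\rho$ be the least nonnegative integer with $2^\rho\ge w/(4K)$. If $\rho=0$, all of them have rank at least $\rho$. Otherwise $2^\rho<w/(2K)$, so $\rho\le h$, and the probability that none has rank at least $\rho$ is at most

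$$(1-2^{-\rho})^{w/2}\le e^{-K}.$$

Let $j$ be the first of these quiet occurrences with $r_j\ge\rho$, and condition on $j$ and $r_j$. Quietness depends only on the stream, so the ranks after position $j$ are still independent and have their original distribution.

*That occurrence survives.* The level of $j$ at each time in $[j,t]$ is now determined. Fix one of its values $\ell$, and let $\tau\le t$ be the last time at which the level equals $\ell$. Then $c_j(\tau)<2^{\ell-\rho+1}$.

If $j$ is discarded from level $\ell$, then at some time up to $\tau$ there are $B$ later records on that level. Counters only grow, so at least $B$ positions $p\in(j,\tau]$ satisfy

$$2^{r_p}c_p(\tau)\ge2^\ell .$$

These events are independent, and the one for $p$ has probability at most $c_p(\tau)/2^\ell$. An item with $g$ occurrences in $(j,\tau]$ contributes $1+\cdots+g\le g^2$ to $\sum_p c_p(\tau)$. Since $j$ is quiet, the sum $\mu$ of the probabilities satisfies

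$$\mu\le\frac{F([j,\tau])}{2^\ell}\le\frac{\lambda c_j(\tau)}{2^\ell}\le\frac{2\lambda}{2^\rho}\le\frac{16KL^2}{w^2}\le\frac{16K}{\gamma^2}\le\frac B6 .$$

A union bound over sets of $B$ positions shows that at least $B$ of the events occur with probability at most $\mu^B/B!\le(e\mu/B)^B\le2^{-B}$. Summing over the levels, $j$ is discarded with probability at most $(2h+1)2^{-B}\le e^{-K}$. □

### 3.2 The norm of a suffix

Let $Z_\tau=Z((0,\tau])$ be the AMS sketch of the first $\tau$ updates, with $d=2^{12}$. We could estimate $L_2(x,t)$ by $\|Z_t-Z_x\|$ if we knew $Z_x$, and an approximation of $Z_x$ will do.

For each $k=0,\ldots,h$ we keep a list of *snapshots* $(\tau,Z_\tau)$, which initially holds only $(0,Z_0)$. List $k$ takes a snapshot whenever the sketch has moved by more than $2^k/16$, and it retains the last $M=2^{45}$ snapshots.

**Algorithm 2** Suffix norm

```
function Update(s_t)
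    Z_t = Z_{t-1} + v(s_t)
    for k = 0, ..., h do
        let (y, Z_y) be the newest snapshot of list k
        if ||Z_t - Z_y|| > 2^k/16 then
            append (t, Z_t) to list k and keep only its M newest snapshots
function Norm(x)
    find the least k whose list holds a snapshot of time <= x; if none, return 0
    let (y, Z_y) be the newest such snapshot in that list
    return ||Z_t - Z_y||
```

We first show that the list whose scale matches the norm of the suffix reaches back far enough.

**Lemma 3.3.** *Fix $x<t$. Let $L=L_2(x,t)$, and choose $k$ with $2^k\le L<2^{k+1}$. With probability at least $7/8$, list $k$ takes fewer than $M$ snapshots during $(x,t]$.*

*Proof.* Note that $0\le k\le h$, because $1\le L\le2n$. We build a binary tree of intervals with root $(x,t]$. For a node $I=(a,b]$, its *pivot* is the first position $p$ with $F((a,p])>F(I)/2$, and its *head* is $(a,p]$. Its children are $(a,p-1]$ and $(p,b]$, omitted when empty.

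Each child has $F$ at most $F(I)/2$: the left one by the choice of $p$, and the right one by (1). So there are at most $2^q$ nodes of depth $q$, and they and their heads have $F\le2^{-q}L^2$. The tree does not depend on the hash functions.

Let $D=44$. Consider the event that, for every $q\ge0$, every head $H$ at depth $D+q$ satisfies

$$\|Z(H)\|\le0.9^q\,L/640 .$$

By Markov's inequality and the fourth moment in (2), this event fails with probability at most

$$\sum_{q\ge0}2^{D+q}\cdot\frac{2\cdot4^{-D-q}\cdot640^4}{0.9^{4q}}
=\frac{2\cdot640^4}{2^{D}}\sum_{q\ge0}(2\cdot0.9^4)^{-q}<\frac{9\cdot640^4}{2^{44}}<\frac18 .$$

Suppose that it holds. A prefix of a node is either a prefix of its left child, or its head followed by a prefix of its right child. By induction, a prefix of a node of depth $D$ is a disjoint union of heads, with at most one from each depth $D,D+1,\ldots$. Its sketch therefore has norm at most $\sum_q0.9^qL/640=L/64$.

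It follows that $\|Z_\tau-Z_{\tau'}\|\le L/32<2^k/16$ whenever $\tau$ and $\tau'$ lie in the same node of depth $D$. So list $k$ takes at most one snapshot in each such node. Every other position of $(x,t]$ is the pivot of one of the fewer than $2^D$ shallower nodes. The total number of snapshots is less than $2^{D+1}=M$. □

**Lemma 3.4.** *Fix $x<t$. With probability at least $3/4$,*

$$|\mathrm{Norm}(x)-L_2(x,t)|\le L_2(x,t)/8 .$$

*Algorithm 2 uses $O(\log^2n+\log N)$ bits.*

*Proof.* Take $L$ and $k$ as in Lemma 3.3, and suppose that its conclusion holds. Then list $k$ still holds a snapshot of time at most $x$, so the query uses some list $k'\le k$. Lists discard their oldest entries first. Hence $y$ is the last time up to $x$ at which list $k'$ took a snapshot, and the update rule gives

$$\|Z_x-Z_y\|\le2^{k'}/16\le L/16 .$$

By (2) and Chebyshev's inequality, $\|Z_t-Z_x\|^2$ is within $L^2/16$ of $L^2$, except with probability $512/d=1/8$. In that case $\|Z_t-Z_x\|$ is within $L/16$ of $L$. The triangle inequality and a union bound give the estimate.

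The algorithm stores $d$ hash functions and $O(\log n)$ snapshots. After scaling by $\sqrt d$, a snapshot consists of $d+1=O(1)$ integers of absolute value at most $2n$. □

### 3.3 Answering an interval query

We now subtract two suffix counts and compare the difference with the estimated norm.

**Algorithm 3** $L_2$ heavy hitters in the IQ model

```
function Update(s_t)
    update Algorithm 1, with γ = ε/8 and η = δ/3
    update O(log(1/δ)) independent copies of Algorithm 2
function Query(t_1, t_2)
    L' = the median of Norm(t_1) over the copies
    for each item i that has a stored record do
        if Count(i, t_1) - Count(i, t_2) >= (3ε/4) L' then report i
```

**Theorem 3.5.** *Let $0<\varepsilon<1$ and $0<\delta\le\frac12$. For every fixed stream over $[N]$ and every fixed query, Algorithm 3 gives a correct answer in the sense of Definition 2.1 with probability at least $1-\delta$. In the worst case it uses*

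$$O\!\left(\Big(\varepsilon^{-2}\log\frac1{\varepsilon\delta}+\log\log n\Big)\log n\,\log(nN)\right)\ \text{bits}.$$

*Proof.* Write $L=L_2(t_1,t)$. By Lemma 3.4 and Hoeffding's inequality, $|L'-L|\le L/8$ except with probability $\delta/3$. So with probability at least $1-\delta$, this bound holds together with the conclusion of Lemma 3.2 for both $x=t_1$ and $x=t_2$.

Since $L_2(t_2,t)\le L$, each of the two counts then underestimates its target by an amount in $[0,\varepsilon L/8]$. As $f_i(t_1,t_2)=f_i(t_1,t)-f_i(t_2,t)$, every item satisfies

$$\big|\mathrm{Count}(i,t_1)-\mathrm{Count}(i,t_2)-f_i(t_1,t_2)\big|\le\varepsilon L/8 .$$

The reporting threshold lies between $\frac{21}{32}\varepsilon L$ and $\frac{27}{32}\varepsilon L$.

- If $f_i(t_1,t_2)\ge\varepsilon L$, the difference of the counts is at least $\frac{28}{32}\varepsilon L>0$. So $i$ has a stored record and is reported.
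- If $f_i(t_1,t_2)\le\varepsilon L/2$, the difference is at most $\frac{20}{32}\varepsilon L$. So $i$ is not reported.

Finally, $B=O(\varepsilon^{-2}\log\frac1{\varepsilon\delta}+\log\log n)$, so Lemma 3.2 gives the stated space for Algorithm 1. This dominates the $O((\log^2n+\log N)\log\delta^{-1})$ bits used by the copies of Algorithm 2. □

Since $\varepsilon^{-2}\log\frac1{\varepsilon\delta}=O(\varepsilon^{-3}\log\delta^{-1})$, we obtain the main result of [16].

**Corollary 3.6.** *Under the assumptions of Theorem 3.5, if $N\le\mathrm{poly}(n)$, then the $(\varepsilon,L_2)$-heavy hitters problem in the IQ model can be solved in $O\big((\varepsilon^{-3}\log\delta^{-1}+\log\log n)\log^2n\big)$ bits.*

This gives the bound of [16, Theorem 3.7] with no suppressed factors. It also gives the bound of [16, Corollary 3.8] under that paper's convention on $\log\log n$.

## 4 DISCUSSION

The proof consists of a covering argument, a bisection argument and elementary tail bounds. It is short for two reasons. First, Algorithm 1 finds and counts the heavy items at once, for every suffix, so no subroutine has to be restarted as the norm grows. Second, Algorithm 2 deletes entries only by age. A smooth histogram deletes entries by comparing estimates, and must guard against errors at all earlier times. Our analysis of a query involves only the suffixes that the query names.

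The result concerns space, and we prove it for our own algorithm rather than for the pseudocode in [16]. We have not optimized constants, and the value of $M$ is far too large for practical use. A direct implementation scans all $O(B\log n)$ records on each update, so we do not claim the update time listed in [16, Table 2]. We also do not revisit that paper's extension to universal sketches or its experiments.

The additive $\log\log n$ in $B$ comes from the union bound over levels in Lemma 3.2. We leave open whether an equally simple algorithm can avoid it.
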